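\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vr}{v^*_{\mathrm{rep}}}
\newcommand{\vs}{v^*_{\mathrm{samp}}}

\title{Sharp Bounds on the Variability of Model Specification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enlarging a linear model lowers its bias and raises its variance. In other regression
models the variance can fall, and we determine by how much. For every generalized linear
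model with canonical link, and for the Cox model, one inequality bounds the joint fall of
all the eigenvalues of the covariance matrix by the gain in bias. It holds for any design
and any sample size, it is sharp, and in the Gaussian case it says that no eigenvalue
falls. For an arbitrary link we find all designs with an intercept on which the variance
can never fall. Finally, we disprove the assertion that covariate adjustment cannot reduce
the variance of the Cox treatment coefficient in a randomized trial.
\end{abstract}

\noindent\textbf{Keywords:} Regression Models $\cdot$ Bias-Variance Tradeoff $\cdot$ Model
Misspecification $\cdot$ Eigenvalue Interlacing $\cdot$ Covariate Adjustment $\cdot$ Cox PH
Regression

\section{Introduction}
A modeler who adds features expects to buy a better fit and to pay for it in variance.
Barr, Shaw and Sobel \cite{BSS} state this as a theorem. If a linear model $L^*$ is nested
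in a linear model $L$, then
\begin{equation}\label{old}
\bias(L)\le \bias(L^*)\qquad\text{and}\qquad \var(L)\ge \var(L^*),
\end{equation}
where the bias is the training cost and the variance is the spectral radius of the
covariance matrix of the coefficients. Their tool is \textsc{Cauchy's interlacing theorem},
and they propose to carry the conclusion over to generalized linear, Cox and autoregressive
models. In a generalized linear or Cox model, however, the two information matrices are
evaluated at two different fits. The smaller is then not a submatrix of the larger, and
interlacing alone says nothing. This paper supplies the inequality that takes its place.

\subsection{The Bias-Variance Tradeoff Beyond Least Squares}
Let $\Sigma$ and $\Sigma^*$ be the inverse information matrices of $L$ and $L^*$, let $q$ be
the number of parameters of $L^*$, and list eigenvalues $\lambda_j$ in decreasing order. Put
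$$
\phi(t)=t\log t-t+1,\qquad \phi_+(t)=\phi(\max(t,1)).
$$
Our main result, Theorem \ref{main}, is that for a canonical link
\begin{equation}\label{new}
\sum_{j=1}^q\phi_+\!\left(\frac{\lambda_j(\Sigma^*)}{\lambda_j(\Sigma)}\right)
\le\frac{\kappa^2\ell}{2}\,\big(\bias(L^*)-\bias(L)\big).
\end{equation}
Here $\ell$ is the largest squared standard error of a fitted linear predictor of $L^*$, and
$\kappa$ bounds the slope of the variance function. Linear regression has $\kappa=0$, so
\eqref{new} contains \eqref{old}. Logistic and Poisson regression have $\kappa\le1$. Poisson
models attain equality in \eqref{new} with any prescribed rational ratios
$\lambda_j(\Sigma^*)/\lambda_j(\Sigma)\ge1$.

Theorem \ref{class} gives a necessary and sufficient condition, on the link, the variance
function and the design, for \eqref{old} to survive unchanged. Theorem \ref{cox} proves
\eqref{new} for the Cox model. Theorem \ref{trial} shows that adding a covariate to a Cox
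model can lower the variance of the treatment coefficient even in a balanced two-arm trial
with no censoring.

\section{The Specification of a Generalized Linear Model}
The responses $Y_1,\dots,Y_N$ are modeled by a natural exponential family with cumulant
function $\psi$ and variance function $V>0$ on an open interval $\mathcal I$ of means. The
dispersion is common to all models and is set to $1$. (If each model estimates its own
dispersion, then \eqref{old} fails even for least squares: with orthonormal columns the
ratio of the variances is the ratio of the residual mean squares.) The \textsc{link} $g$ is
smooth with $g'\neq0$, and the model for the mean vector is $g(\mu)=X\beta$, where
$X\in\mathbb R^{N\times p}$ has rank $p$. The \textsc{weight function} and the
Kullback--Leibler divergence are
$$
W(m)=\frac1{V(m)g'(m)^2},\qquad d(m,m^*)=\int_{m^*}^m\frac{m-t}{V(t)}\,dt .
$$
The link is \textsc{canonical} if $g=(\psi')^{-1}$. In that case $g'=1/V$ and $W=V$.

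The effect of extra columns on precision has a long history. For least squares, the variance
inequality in \eqref{old} is classical in the stronger positive semidefinite order
[Hocking, 1976] \cite{Hocking}; see also [Ding, 2021] \cite{Ding}. The closest result outside
least squares is that adjustment in a logistic model cannot improve the precision of the
coefficient of a binary exposure [Robinson and Jewell, 1991] \cite{RJ}. Other links were
studied in [Neuhaus, 1998] \cite{Neuhaus} and [Robinson et al., 1998] \cite{RDLT}. The
concavity argument in Claim \ref{suff} comes from this line of work; our contribution there
is the converse. For the Cox model the question goes back at least to [Ford, Norrie and
Ahmadi, 1995] \cite{FNA}, and the analogue of the Robinson--Jewell inequality is stated for
randomized trials in, e.g., [Remiro-Az\'ocar, 2022] \cite[Section 2.3]{RA}.

Information matrices at two parameter values can also be compared by
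\textsc{self-concordance} [Bach, 2010] \cite{Bach}, and a bound on $|V'|$ is Bach's
condition. That method gives a factor which is exponential in the distance between the two
fits. In \eqref{new} the added columns enter a logistic or Poisson bound only through the
likelihood ratio statistic, all the eigenvalues are controlled together, and the constant is
exact.

\subsection{Model Nesting}
Write $X=[X^*,Z]$, where $X^*$ has $q<p$ columns and rows $x_1^T,\dots,x_N^T$. As in
\cite{BSS}, we call the model $L$ with design $X$ \textit{saturated} and the model $L^*$ with
design $X^*$ \textit{nested}. We assume that both maximum likelihood estimates exist, and
write $\mu,\mu^*\in\mathcal I^N$ for the fitted means. The link is canonical until Section
\ref{other}, and neither model is assumed to be true.

\section{Bias-Variance in Generalized Linear Models}
The \textsc{bias} of a model is its training cost, the deviance. For least squares this is
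the residual sum of squares. Put $\Delta=\bias(L^*)-\bias(L)$, $\theta=g(\mu)$ and
$\theta^*=g(\mu^*)$. The vector $\theta-\theta^*$ lies in the column space $C(X)$, and the
score equations say that $Y-\mu\perp C(X)$. We may therefore replace $Y$ by $\mu$ in the
likelihood ratio, which gives the classical identity
\begin{equation}\label{pyth}
\frac\Delta2=\sum_i\big(Y_i(\theta_i-\theta_i^*)-\psi(\theta_i)+\psi(\theta_i^*)\big)
=\sum_i d(\mu_i,\mu_i^*)\ge0 .
\end{equation}

\subsection{The variance of the Model}
Put
$$
A=\sum_iW(\mu_i^*)x_ix_i^T,\qquad B=\sum_iW(\mu_i)x_ix_i^T .
$$
The two models report the covariance matrices
$$
\Sigma=\big(X^T\diag(W(\mu_i))X\big)^{-1},\qquad\Sigma^*=A^{-1},
$$
and $\var(L)=\lambda_1(\Sigma)$, $\var(L^*)=\lambda_1(\Sigma^*)$. The leading $q\times q$
block of $\Sigma^{-1}$ is $B$, which in general differs from $A$. By the Schur complement
formula, the leading block $\Sigma_{11}$ of $\Sigma$ satisfies $\Sigma_{11}\succeq B^{-1}$,
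where $\succeq$ is the positive semidefinite order. If the responses have the variances
fitted by $L$, the large-sample covariance of the nested estimate is the \textsc{sandwich}
$S^*=A^{-1}BA^{-1}$. We treat $\Sigma^*$ and $S^*$ together.

\begin{definition}
Let $\ell=\max_i x_i^T\Sigma^*x_i$. Let $\kappa$ be the maximum of $|V'(t)|$ over all $t$
that lie between $\mu_i$ and $\mu_i^*$ for some $i$.
\end{definition}

We quote two facts of matrix analysis from [Bhatia, 1997] \cite[Chapter III]{Bhatia}.

\begin{theorem}[Cauchy]\label{cauchy}
If $B$ is a $q\times q$ principal submatrix of a positive definite matrix $F$, then
$\lambda_j(F^{-1})\ge\lambda_j(B^{-1})$ for $j=1,\dots,q$. $\square$
\end{theorem}

\begin{theorem}[Gel'fand--Naimark]\label{gn}
If $P,Q$ are positive definite $q\times q$ matrices and $f$ is convex and nondecreasing, then
$$
\sum_jf\big(\log\lambda_j(P)-\log\lambda_j(Q)\big)\le\sum_jf\big(\log\lambda_j(PQ^{-1})\big).
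\qquad\square
$$
\end{theorem}

\noindent
The second is the majorization $\log s(GH)-\log s(H)\prec\log s(G)$ of singular values,
applied to $G=P^{1/2}Q^{-1/2}$ and $H=Q^{1/2}$.

\section{Comparing variances of nested models}
We first bound the change in a single weight by the divergence between the two fitted means.
We then pass from weights to eigenvalues, and finally show that nothing has been lost.

\begin{claim}\label{scalar}
If $|V'|\le\kappa$ between $m$ and $m^*$, then
$V(m^*)\,\phi\big(V(m)/V(m^*)\big)\le\kappa^2d(m,m^*)$.
\end{claim}

The substitution $r=V(t)$ shows that the left side equals
$$
\int_{V(m^*)}^{V(m)}\frac{V(m)-r}{r}\,dr=\int_{m^*}^m\frac{(V(m)-V(t))V'(t)}{V(t)}\,dt .
$$
The last numerator is at most $\kappa^2|m-t|$ in absolute value. $\square$

\begin{claim}\label{jensen}
Let $a_i,b_i>0$, and suppose that $A=\sum a_ix_ix_i^T$ is nonsingular with
$x_i^TA^{-1}x_i\le\ell$ for all $i$. Let $B=\sum b_ix_ix_i^T$ and
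$K_j=\lambda_j(A^{-1}B)$. Then
$$
\sum_j\phi(K_j)\le\ell\sum_ia_i\,\phi(b_i/a_i).
$$
\end{claim}

We use the standard argument for Jensen's trace inequality. Choose a basis $v_1,\dots,v_q$
with $v_j^TAv_k=\delta_{jk}$ and $v_j^TBv_j=K_j$, and put $c_{ij}=a_i(x_i^Tv_j)^2$. Then
$\sum_ic_{ij}=1$ and $K_j=\sum_ic_{ij}b_i/a_i$. Since $\phi$ is convex,
$\phi(K_j)\le\sum_ic_{ij}\phi(b_i/a_i)$. Now sum over $j$, using $\phi\ge0$ and
$\sum_jc_{ij}=a_ix_i^TA^{-1}x_i\le a_i\ell$. $\square$

\medskip
Take $a_i=V(\mu_i^*)$ and $b_i=V(\mu_i)$. The two claims and \eqref{pyth} give
\begin{equation}\label{key}
\sum_j\phi(K_j)\le\tau,\qquad\text{where }\tau=\tfrac12\kappa^2\ell\Delta .
\end{equation}
The function $f(s)=\phi_+(e^s)$ has derivative $\max(s,0)e^s$, so it is convex and
nondecreasing. Theorem \ref{cauchy}, followed by Theorem \ref{gn} with $P=A^{-1}$ and
$Q=B^{-1}$, yields
\begin{equation}\label{chain}
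\sum_j\phi_+\!\left(\frac{\lambda_j(\Sigma^*)}{\lambda_j(\Sigma)}\right)
\le\sum_j\phi_+\!\left(\frac{\lambda_j(A^{-1})}{\lambda_j(B^{-1})}\right)
\le\sum_j\phi_+(K_j)\le\tau .
\end{equation}
The matrix $S^*B=(A^{-1}B)^2$ has eigenvalues $K_j^2$. The same steps, with $P=S^*$ and the
function $f(s/2)$, therefore give
$\sum_j\phi_+\big(\sqrt{\lambda_j(S^*)/\lambda_j(\Sigma)}\big)\le\tau$.

Let $K\ge1$ solve $\phi(K)=\tau$. By \eqref{key}, $K_1\le K$. Hence
$\Sigma^*\preceq KB^{-1}\preceq K\Sigma_{11}$ and $S^*\preceq K^2B^{-1}\preceq K^2\Sigma_{11}$.
To bound $K$ explicitly, note that
$$
\phi(1+u)\ge9\Big(1+\tfrac u3-\sqrt{1+\tfrac{2u}3}\Big)\qquad(u\ge0).
$$
Indeed, both sides vanish at $0$ with their first derivatives, and the second derivatives
satisfy $(1+u)^{-1}\ge(1+2u/3)^{-3/2}$. Inverting the right side gives
$K\le1+\sqrt{2\tau}+\tau/3$.

\begin{claim}\label{sharp}
For any rational $r_1,\dots,r_q\ge1$ there are Poisson data with
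$\lambda_j(\Sigma^*)/\lambda_j(\Sigma)=r_j$, $\lambda_j(S^*)/\lambda_j(\Sigma)=r_j^2$ and
$\tau=\sum_j\phi(r_j)$. For any rational $r\ge1$ there is a sequence of logistic models with
intercept along which $\var(L^*)/\var(L)\to r$ and $\ell\Delta/2\to\phi(r)$.
\end{claim}

For the Poisson case take $q$ blocks of $2n$ rows. Column $j$ of $X^*$ equals $c_j$ on one
half of block $j$ and $-c_j$ on the other half. Column $j$ of $Z$ equals $c$ on block $j$.
All other entries are zero. Choose $n$ and the counts so that each half of block $j$ has
average $r_j$. The score equations are solved by $\mu^*=1$ and by $\mu=r_j$ on block $j$. Thus
$$
A=\diag(2nc_j^2),\qquad\Sigma^{-1}=\diag(2nr_jc_j^2)\oplus\diag(2nr_jc^2).
$$
If $c_1,\dots,c_q,c$ increase fast enough, the eigenvalue ratios are as claimed. Also
$\kappa=1$, $\ell=1/(2n)$ and $\Delta/2=2n\sum_j\phi(r_j)$.

For the logistic case give the doses $x=-1,0,1$ to $n,n_0,n$ subjects, with success rates
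$r\epsilon,\epsilon,r\epsilon$. Let $X^*$ have columns $1$ and $x$. Let $Z$ be a large
multiple of $x^2$, centered with respect to the saturated weights. The saturated model
reproduces the three rates, and by symmetry the nested model fits the overall rate
$\bar\epsilon$. Both information matrices are diagonal, and
$$
\frac{\var(L^*)}{\var(L)}=\frac{V(r\epsilon)}{V(\bar\epsilon)},\qquad
\frac{\ell\Delta}2=\Big(\frac1N+\frac1{2n}\Big)
\frac{2n\,d(r\epsilon,\bar\epsilon)+n_0\,d(\epsilon,\bar\epsilon)}{V(\bar\epsilon)} .
$$
As $n_0\to\infty$ we have $\bar\epsilon-\epsilon=O(1/n_0)$, so these tend to
$V(r\epsilon)/V(\epsilon)$ and $d(r\epsilon,\epsilon)/V(\epsilon)$. As $\epsilon\to0$, the
latter tend to $r$ and $\phi(r)$. $\square$

\medskip
Together these arguments establish our main result.

\begin{theorem}\label{main}
Let $L^*$ be nested in $L$, with canonical link. Put
$\tau=\frac12\kappa^2\ell\,(\bias(L^*)-\bias(L))$. Then $\bias(L)\le\bias(L^*)$, and
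$$
\sum_{j=1}^q\phi_+\!\left(\frac{\lambda_j(\Sigma^*)}{\lambda_j(\Sigma)}\right)\le\tau,
\qquad
\sum_{j=1}^q\phi_+\!\left(\sqrt{\frac{\lambda_j(S^*)}{\lambda_j(\Sigma)}}\right)\le\tau .
$$
If $K\ge1$ solves $\phi(K)=\tau$, then $K\le1+\sqrt{2\tau}+\tau/3$ and
$$
\var(L)\ge\var(L^*)/K,\qquad\Sigma_{11}\succeq\Sigma^*/K,\qquad\Sigma_{11}\succeq S^*/K^2 .
$$
For any prescribed rational ratios $\lambda_j(\Sigma^*)/\lambda_j(\Sigma)\ge1$, both sums
equal $\tau$ in some Poisson model. The factor $K$ is also best possible for logistic
regression. $\square$
\end{theorem}

\section{Other Links and Other Models}\label{other}
We now allow any link and ask when the factor $K$ can be dropped. We compare the models at
their large-sample limits. Thus $\mu=g^{-1}(X\beta)$ is the true mean, and the nested fit
$\mu^*$ minimizes $\sum_id(\mu_i,\mu_i^*)$ over $L^*$. For a canonical link this covers
observed data as well, since $Y$ and its saturated fit $\mu$ have the same nested fit.

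\begin{definition}
Fix $V$ and $g$. A subspace $\mathcal C\subset\mathbb R^N$ is \textsc{monotone} if
$\var(L)\ge\var(L^*)$ for every basis $X^*$ of $\mathcal C$, every extension $X=[X^*,Z]$, and
every $\beta$ for which a nested fit exists.
\end{definition}

Assume that $\mathcal C$ contains the constant vector $\mathbf 1$ and has dimension $q<N$.
The number of distinct rows of $X^*$ is at least $q$ and does not depend on the basis. If it
equals $q$, we call $\mathcal C$ a \textsc{one-way layout}.

\begin{claim}\label{suff}
If $W$ is constant, or if $W$ is concave and $\mathcal C$ is a one-way layout, then
$B\preceq A$.
\end{claim}

In the first case $B=A$. In the second, $L^*$ has one free mean $m$ for each cell of equal
rows. Since $\partial_m d(\mu_i,m)=(m-\mu_i)/V(m)$, the nested fit is the cell average of
$\mu$. Jensen's inequality gives $\sum W(\mu_i)\le\sum W(\mu_i^*)$ over each cell. $\square$

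\begin{claim}\label{nec}
If $\mathcal C$ is monotone, then $W$ is concave. If moreover $W$ is not constant, then
$\mathcal C$ is a one-way layout.
\end{claim}

First we show that every $\mu\in\mathcal I^N$ with a nested fit $\mu^*$ satisfies
\begin{equation}\label{quad}
\sum_iW(\mu_i)u_i^2\le\sum_iW(\mu_i^*)u_i^2\qquad\text{for all }u\in\mathcal C .
\end{equation}
If $g(\mu)\in\mathcal C$, then $\mu^*=\mu$. Otherwise give $\mathbb R^N$ the inner product
with weights $W(\mu_i)$. Take an orthonormal basis $X^*$ of $\mathcal C$ and extend it to an
orthonormal basis $X$ of $\mathcal C+\mathbb R\,g(\mu)$. Then $\Sigma$ and $B$ are identity
matrices. Monotonicity gives $\lambda_1(A^{-1})\le1$, so $B\preceq A$, which is \eqref{quad}.

Next fix $m\in\mathcal I$ and a nonzero $\delta\perp\mathcal C$, in the ordinary inner
product. We check that for small $|t|$ the nested fit to $\mu=m\mathbf1+t\delta$ is
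$m\mathbf 1$. The criterion $\sum_id(\mu_i,g^{-1}(\eta_i))$ is stationary on $\mathcal C$ at
$\eta_0=g(m)\mathbf1$, because its gradient there is a multiple of $\delta$. Its Hessian at
$t=0$, $\eta=\eta_0$ is $W(m)I$, so for small $|t|$ it is strictly convex on a fixed ball
around $\eta_0$. Outside that ball it is bounded away from zero, because $d(a,\cdot)$
increases away from $a$, whereas its value at $\eta_0$ tends to zero with $t$. Hence $\eta_0$
is the minimizer.

By \eqref{quad}, the function $t\mapsto\sum_iW(m+t\delta_i)u_i^2$ has a local maximum at $0$
for each $u\in\mathcal C$. With $u=\mathbf1$, its second derivative gives $W''(m)\le0$. If $W$
is not constant, choose $m$ with $W'(m)\ne0$. The first derivative then gives
$\sum_i\delta_iu_i^2=0$ for all $\delta\perp\mathcal C$, so the coordinatewise square of $u$
lies in $\mathcal C$. By polarization $\mathcal C$ is closed under coordinatewise products. It
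therefore contains every polynomial in the columns of $X^*$, and in particular the indicator
of each cell of equal rows. So there are at most $q$ cells. $\square$

\medskip
The two claims, with $\Sigma_{11}\succeq B^{-1}$ and Theorem \ref{cauchy}, give the
classification.

\begin{theorem}\label{class}
A proper subspace $\mathcal C$ containing $\mathbf 1$ is monotone if and only if either $W$ is
constant, or $W$ is concave and $\mathcal C$ is a one-way layout. In these cases
$\Sigma_{11}\succeq\Sigma^*$ and $\lambda_j(\Sigma)\ge\lambda_j(\Sigma^*)$ for all $j\le q$.
$\square$
\end{theorem}

The weight is constant for least squares, for gamma regression with log link, and for Poisson
regression with square-root link. Logistic and log-linear Poisson regression have
$W(m)=m(1-m)$ and $W(m)=m$, so they are monotone exactly on one-way layouts. Binomial
regression with log link has $W(m)=m/(1-m)$ and is never monotone. In particular, the
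Robinson--Jewell inequality does not extend to the slope of an exposure with three or more
values. Randomization does not restore it.

\begin{claim}
In a logistic trial with doses $x=-1,0,1$, adjusting for a binary covariate $z$ that is
independent of $x$ can divide the reported variance of the slope by an arbitrarily large
factor.
\end{claim}

Let $t\to0^+$. Take $P(z=1)=t^3$, and let the odds of success be $t^{3-2x-6z}$. The success
probabilities $\bar\mu_x$ at the three doses are asymptotic to $(t^3,2t^3,t)$. Let $\mu^*_x$
have odds $3t^{3-x}$, so that $\bar\mu_x-\mu_x^*\sim(t^3,-t^3,t)$. Define positive group sizes
$n_x$ by $n_x(\bar\mu_x-\mu_x^*)=c\,(1,-2,1)$ with $c>0$. This vector is orthogonal to $1$ and
$x$, so $\mu^*$ is the nested fit.

With weights $a_x$ and a free intercept, the information for the slope is
$\min_s\sum_xa_x(x-s)^2$. The nested weights are asymptotic to $c\,(3t,6,3t)$, so the nested
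information is at most $(6+o(1))ct$. The saturated information is at least that of the
subjects with $z=0$ and $x\in\{0,1\}$. Their weights are asymptotic to $2c$ and $c$, which
gives $(2/3+o(1))c$. The ratio is at least $(1+o(1))/(9t)$. $\square$

\subsection{Cox Proportional Hazards Model}
Here the bias is $-2$ times the maximized log partial likelihood, with Breslow's convention
for ties, and $\Sigma,\Sigma^*$ are the inverse information matrices at the two estimates,
which we assume to exist. Let event $k$ occur to subject $i_k$, with risk set $\mathcal R_k$.
Let $\eta,\eta^*$ be the fitted linear predictors. For $i\in\mathcal R_k$ put
$$
\omega_{ki}=\frac{e^{\eta_i}}{\sum_{j\in\mathcal R_k}e^{\eta_j}},\qquad
\omega^*_{ki}=\frac{e^{\eta^*_i}}{\sum_{j\in\mathcal R_k}e^{\eta^*_j}},\qquad
x_{ki}=x_i-\sum_{j\in\mathcal R_k}\omega^*_{kj}x_j .
$$
The saturated score equations give
$\sum_k(\eta-\eta^*)_{i_k}=\sum_{k,i}\omega_{ki}(\eta-\eta^*)_i$. Since
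$\log(\omega_{ki}/\omega^*_{ki})-(\eta-\eta^*)_i$ depends only on $k$, it follows that
$$
\frac\Delta2=\sum_{k,i}\omega_{ki}\log\frac{\omega_{ki}}{\omega_{ki}^*}
=\sum_{k,i}\omega^*_{ki}\,\phi\!\left(\frac{\omega_{ki}}{\omega^*_{ki}}\right).
$$
The nested information is $A=\sum\omega^*_{ki}x_{ki}x_{ki}^T$. The leading block $B$ of the
saturated information is the sum over $k$ of the covariance matrices of $x_i$ under
$\omega_{k\cdot}$, so $B\preceq B'=\sum\omega_{ki}x_{ki}x_{ki}^T$. Put
$\ell=\max_{k,i}x_{ki}^T\Sigma^*x_{ki}$. Claim \ref{jensen}, applied to $A$ and $B'$, gives
$\sum_j\phi_+(\lambda_j(A^{-1}B))\le\ell\Delta/2$, and the argument from \eqref{chain} onward
is unchanged.

For sharpness, read the successes in the logistic data of Claim \ref{sharp} as deaths at one
common time, and drop the intercept. Then $A=2n\bar\epsilon$, $B=2nr\epsilon$, $\ell=1/A$ and
$\Delta/2=2n\bar\epsilon\,\phi(r\epsilon/\bar\epsilon)+n_0\bar\epsilon\,\phi(\epsilon/\bar\epsilon)$.
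As $n_0\to\infty$, the variance ratio $B/A$ tends to $r$ and $\ell\Delta/2$ tends to
$\phi(r)$. We have shown the following.

\begin{theorem}\label{cox}
Nested Cox models satisfy \eqref{new} with $\kappa=1$ and this $\ell$. If $K\ge1$ solves
$\phi(K)=\ell\Delta/2$, then $\Sigma_{11}\succeq\Sigma^*/K$ and $\var(L)\ge\var(L^*)/K$. The
factor $K$ is best possible. $\square$
\end{theorem}

\subsection{The Cox Model in a Randomized Trial}
Let the treatment $x=\pm1$ be assigned by a fair coin. Let $z$ be an independent covariate
with finite positive variance, and let the uncensored survival time $T$ have hazard
$e^{\beta x+\gamma z}$. (A general baseline hazard is removed by a change of time.) The
saturated model uses $(x,z)$ and has information $\E\Cov((x,z)\mid T)$. The asymptotic
variance $v$ of its treatment coefficient is thus given by
\begin{equation}\label{vfull}
1/v=\min_c\E\Var(x-cz\mid T).
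\end{equation}

The nested model uses $x$ alone. Let $U$ be the pooled cumulative hazard evaluated at $T$, so
that $U$ is standard exponential. Put
$$
M(u)=\E[x\mid U\ge u],\quad m(u)=\E[x\mid U=u]=M(u)-M'(u),\quad e(u)=\tanh(b+\artanh M(u)).
$$
By [Struthers and Kalbfleisch, 1986] \cite{SK} and [Lin and Wei, 1989] \cite{LW}, the nested
estimate converges to the root $b$ of $\E e(U)=0$. The variance it \textsc{reports} and its
true asymptotic \textsc{sampling} variance are
\begin{equation}\label{vnest}
\vr=\frac1{1-\E e(U)^2},\qquad\vs=(\vr)^2\,\E w^2,
\end{equation}
where $w$ is the score residual
$$
w=x-e(U)-\int_0^U\frac{(x-e(u))\exp(bx)}{\E[\exp(bx)\mid U\ge u]}\,du
=x-e(U)-\int_0^U\frac{x-M(u)}{(\cosh b+M(u)\sinh b)^2}\,du .
$$
The assertion that adjustment cannot improve precision means either $v\ge\vs$ or $v\ge\vr$.
Both are false.

\begin{claim}\label{weak}
Let $z$ be bounded, with mean $0$ and variance $1$. As $(\beta,\gamma)\to(0,0)$,
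$$
\vs-v=(5+o(1))\beta^2\gamma^2,\qquad\vr-v=(-3+o(1))\beta^2\gamma^2 .
$$
\end{claim}

Since $z$ is bounded, the hazard of each arm is bounded above and away from zero. Every
derivative in $(\beta,\gamma)$ of the log density and of the log survival function of each
arm is bounded by a polynomial in $t$, locally uniformly in the parameters. The same follows
for the conditional moments of $(x,z)$ and for the change of variable between $t$ and $u$. We
may therefore differentiate under the expectations. The root $b$ is smooth by the implicit
function theorem, so the three variances are smooth near $(0,0)$.

They are even in $\beta$ by symmetry, and they all equal $1$ when $\beta=0$. They coincide when
$\gamma=0$, because the nested model is then true and $z$ is independent of $(x,T)$. Write
\eqref{vfull} as
$$
1/v=1-\E m(U)^2-I_{xz}^2/I_{zz},\qquad I_{xz}=\E\Cov(x,z\mid T),\quad I_{zz}=\E\Var(z\mid T).
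$$
At $\gamma=0$ we have $I_{xz}=0$, and the density of $(x,T)$ has zero $\gamma$-derivative
because $\E z=0$. So all three variances have zero $\gamma$-derivative there. Each difference
is therefore $\beta^2\gamma^2$ times a smooth function, and it remains to find the Taylor
coefficients of $\beta^2\gamma^2$.

Put $\epsilon=\gamma^2$, and omit terms of order $\gamma^3$. Let
$$
\Lambda(t)=-\log\E\exp(-te^{\gamma z})=t\,\E e^{\gamma z}-\epsilon t^2/2 .
$$
At time $t$ we have $u=\Lambda(t)+O(\beta^2)$ and
$$
M=\tanh\big(\tfrac12\Lambda(e^{-\beta}t)-\tfrac12\Lambda(e^\beta t)\big)
=-\beta t\Lambda'(t)+O(\beta^3).
$$
Let a subscript $1$ denote the coefficient of $\beta$. Then
\begin{align*}
M_1&=-u+\epsilon u^2/2, & m_1&=1-u+\epsilon(u^2/2-u),\\
b_1&=-\E M_1(U)=1-\epsilon, & e_1&=b_1+M_1=1-u+\epsilon(u^2/2-1).
\end{align*}
Since $(\cosh b+M\sinh b)^{-2}=1-b^2-2bM+O(\beta^4)$, we obtain
$w=x\big(1-U+\beta^2H(U)\big)+\beta R(U)+O(\beta^3)$, where
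\begin{align*}
H(u)&=\int_0^u(b_1^2+2b_1M_1)=u-u^2+\epsilon(-2u+u^2+u^3/3),\\
R(u)&=\int_0^uM_1-e_1(u)=-1+u-u^2/2+\epsilon(1-u^2/2+u^3/6).
\end{align*}
From $\E U^n=n!$ we find
\begin{gather*}
\E m_1^2=1-2\epsilon,\qquad\E e_1^2=1-4\epsilon,\\
\E(1-U)H=3-8\epsilon,\qquad\E R^2=3-8\epsilon,\qquad\E(1-U)m_1R=-5+18\epsilon .
\end{gather*}
The coefficient of $\beta^2$ in $\E w^2$ is therefore
$$
2\E(1-U)H+\E R^2+2\E(1-U)m_1R=-1+12\epsilon .
$$
By \eqref{vnest}, the coefficient of $\beta^2$ is $1-4\epsilon$ in $\vr$ and $1+4\epsilon$ in
$\vs$.

Given $T=t$, the law of $(x,z)$ is tilted by $\exp(s-te^s)$ with $s=\beta x+\gamma z$. The
lowest mixed term of this exponent is $-t\beta\gamma xz$, so $I_{xz}=-\beta\gamma(1+o(1))$,
while $I_{zz}\to1$. The coefficient of $\beta^2$ in $v$ is thus
$\E m_1^2+\epsilon=1-\epsilon$. Subtracting gives $5\epsilon$ and $-3\epsilon$. $\square$

\begin{claim}\label{strong}
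There are $\beta$, $\gamma$ and a bounded $z$ for which $v<\vr$.
\end{claim}

Take $\gamma=1$. Let $z=0$ with probability $1-\rho$, and otherwise let $z$ be uniform on
$[a,2a]$. We let $a\to\infty$ with $\beta$ and $\rho$ fixed. Write $\log T=\xi-z$, where
$\xi=G-\beta x$ and $G$ is the logarithm of an independent standard exponential variable, so
that $\Var G=\pi^2/6$. Let $T_0=e^\xi$.

Conditioning also on whether $z=0$ can only decrease $\E\Cov((x,z)\mid T)$. Given $z=0$, we
have $\E[x\mid T=t]=\tanh(\beta-t\sinh\beta)$. Given $z\ne0$, we have
$\Cov((x,z)\mid T)=\Cov((x,\xi)\mid T)$. In this second case the law of $\log T$ given
$(x,\xi)$ is within total variation distance $|\xi|/a$ of the uniform law on $[-2a,-a]$. Hence
$\E[f(x,\xi)\mid T]\to\E f(x,\xi)$ in $L^2$ for bounded $f$, and by truncation for square
integrable $f$. So $\E\Cov((x,\xi)\mid T)\to\Cov(x,\xi)$, the covariance matrix of the pair.
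As $\min_c\Var(x-c\xi)=(1+6\beta^2/\pi^2)^{-1}$, formula \eqref{vfull} gives
\begin{equation}\label{lim1}
\liminf_{a\to\infty}\frac1v\ge
(1-\rho)\,\E\sech^2(\beta-T_0\sinh\beta)+\frac\rho{1+6\beta^2/\pi^2}.
\end{equation}

The survival function of arm $x$ is
$$
(1-\rho)\exp(-te^{\beta x})+\rho\,P(T\ge t\mid x,\,z\ne0).
$$
The last probability tends to $0$ for fixed $t>0$, and it differs between the arms by at most
$2|\beta|/a$ for all $t$. On the event $z\ne0$ we have $T\to0$, and so $M(U)\to0$ in
probability. On the event $z=0$ we have $M(U)\to-\tanh(T_0\sinh\beta)$. Since $\E e(U)$ is
increasing in $b$, its root converges to the root $b_\infty$ of
$$
\rho\tanh b+(1-\rho)\,\E\tanh(b-T_0\sinh\beta)=0,
$$
and
\begin{equation}\label{lim2}
\lim_{a\to\infty}\frac1{\vr}=\rho\sech^2b_\infty+(1-\rho)\,\E\sech^2(b_\infty-T_0\sinh\beta).
\end{equation}

Now let $\beta\to0$, so that $b_\infty=(1-\rho)\beta+o(\beta)$. Up to $o(\beta^2)$, the right
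side of \eqref{lim1} is $1-(1-\rho+6\rho/\pi^2)\beta^2$, and that of \eqref{lim2} is
$$
1-\big(\rho(1-\rho)^2+(1-\rho)(1+\rho^2)\big)\beta^2=1-(1-\rho^2)\beta^2 .
$$
The difference is $\rho(1-6/\pi^2-\rho)\beta^2+o(\beta^2)$. It is positive for $\rho=1/5$ and
small $\beta\neq0$. Fix such a $\beta$ and take $a$ large. $\square$

\begin{claim}\label{pos}
If the marginal hazard ratio $\mathrm{HR}(t)$ of arm $+1$ to arm $-1$ is at least $1$ and
nonincreasing, then $v\ge\vr$.
\end{claim}

Since $\mathrm{HR}\ge1$, both $M$ and $e$ are nonincreasing. The function
$\artanh m-\artanh e=\frac12\log\mathrm{HR}-b$ is nonincreasing too, and $\E(m-e)=0$. So
$m-e$ is nonnegative before some point $u_0$ and nonpositive after it. Therefore
$\E[e(m-e)]=\E[(e-e(u_0))(m-e)]\ge0$, which gives $\E m^2\ge\E e^2$. Taking $c=0$ in
\eqref{vfull}, we get $1/v\le1-\E m^2\le1/\vr$. $\square$

\medskip
For example, if $e^{\gamma z}$ is gamma distributed with shape $k$ and mean $1$, then
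$\mathrm{HR}(t)=e^{2\beta}(k+e^{-\beta}t)/(k+e^\beta t)$. This meets the condition for
$\beta\ge0$, and $\beta<0$ follows by exchanging the arms. We collect the three claims.

\begin{theorem}\label{trial}
Consider a balanced, uncensored, randomized two-arm trial in which the saturated Cox model is
true.
\begin{enumerate}
\item For every bounded nonconstant covariate and all sufficiently small nonzero $\beta$ and
$\gamma$, adjustment strictly lowers the asymptotic sampling variance of the treatment
coefficient. In fact $\vr<v<\vs$.
\item For some bounded covariates, adjustment strictly lowers the reported variance.
\item Adjustment cannot lower the reported variance if the marginal hazard ratio moves
monotonically toward $1$ without crossing it. $\square$
\end{enumerate}
\end{theorem}

If follow-up stops at a fixed time, the three variances converge to those above as that time
grows, by dominated convergence. The strict inequalities in parts 1 and 2 therefore also hold
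for long finite follow-up.

\subsection{Time Series}
The autoregressive case is elementary, and we include it for completeness. Let $\Gamma_k$ be
the $k\times k$ autocovariance matrix of a stationary $AR(p)$ process, and let $\sigma_k^2$ be
the error variance of the best linear predictor of order $k$. An $AR(k)$ fit reports the
asymptotic covariance $\Sigma_k=\sigma_k^2\Gamma_k^{-1}$. For $j\le q<p$, Theorem \ref{cauchy}
gives
$$
\lambda_j(\Sigma_q)/\lambda_j(\Sigma_p)\le\sigma_q^2/\sigma_p^2 .
$$
For the process $x_t=ax_{t-p}+\epsilon_t$ the matrix $\Gamma_p$ is scalar, and both sides
equal $1/(1-a^2)$. So \eqref{old} fails here too, and the sharp correction is again determined
by the gain in bias.

\subsection{An afterthought}
In a nonlinear model the nested and saturated coefficients usually estimate different
quantities. Our results compare their variances and do not say which quantity should be
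estimated. Two questions are left open: the sharp form of \eqref{new} for non-canonical links
such as the probit, and its form for models with a moving average part.

\begin{thebibliography}{99}
\bibitem{BSS} J.~R. Barr, P.~Shaw and M.~Sobel. The variability of model specification.
arXiv:2110.02490, 2021.

\bibitem{Hocking} R.~R. Hocking. The analysis and selection of variables in linear
regression. \emph{Biometrics}, 32:1--49, 1976.

\bibitem{Ding} P.~Ding. Two seemingly paradoxical results in linear models: the variance
inflation factor and the analysis of covariance. \emph{Journal of Causal Inference}, 9:1--8,
2021.

\bibitem{RJ} L.~D. Robinson and N.~P. Jewell. Some surprising results about covariate
adjustment in logistic regression models. \emph{International Statistical Review},
59:227--240, 1991.

\bibitem{Neuhaus} J.~M. Neuhaus. Estimation efficiency with omitted covariates in generalized
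linear models. \emph{Journal of the American Statistical Association}, 93:1124--1129, 1998.

\bibitem{RDLT} L.~D. Robinson, J.~R. Dorroh, D.~Lien and M.~L. Tiku. The effects of covariate
adjustment in generalized linear models. \emph{Communications in Statistics: Theory and
Methods}, 27, 1998.

\bibitem{FNA} I.~Ford, J.~Norrie and S.~Ahmadi. Model inconsistency, illustrated by the Cox
proportional hazards model. \emph{Statistics in Medicine}, 14:735--746, 1995.

\bibitem{RA} A.~Remiro-Az\'ocar. Target estimands for population-adjusted indirect
comparisons. \emph{Statistics in Medicine}, 41, 2022. arXiv:2112.08023.

\bibitem{Bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic
Journal of Statistics}, 4:384--414, 2010.

\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{SK} C.~A. Struthers and J.~D. Kalbfleisch. Misspecified proportional hazard models.
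\emph{Biometrika}, 73:363--369, 1986.

\bibitem{LW} D.~Y. Lin and L.~J. Wei. The robust inference for the Cox proportional hazards
model. \emph{Journal of the American Statistical Association}, 84:1074--1078, 1989.
\end{thebibliography}

\end{document}
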